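# Minimax Manifold Learning Beyond the Isometric-to-Convex Setting and the Exact Minimax Constant for Distances on a Surface

Claude

*Autonomous unpublished manuscript*

**Abstract.** Arias-Castro and Chau showed that an $\varepsilon$-dense sample of a $C^2$ submanifold determines its intrinsic distances, and also its flat coordinates when it is isometric to a convex domain, at the minimax rate $\varepsilon^2$. We determine how far these results can be improved. For distances, the minimax relative error at unit reach is asymptotic to $\varepsilon^2/12$ for curves and to $\varepsilon^2/2$ in every higher dimension. For coordinates, we drop convexity. In high enough ambient dimension, the minimax error is governed by $\varepsilon^2$ times the weight of the lightest truss in the domain that carries the worst unit load. Every rate $\varepsilon^\beta$ with $1<\beta<2$ occurs for some planar domain. On Lipschitz domains our bounds match up to absolute constants, and on the unit ball of $\mathbb R^k$ the error is of order $\varepsilon^2\log(k+1)$.

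## 1 Introduction

Two basic tasks arise when data lie on an unknown surface: measuring distances along the surface, and laying the data out flat. Isomap [21] uses the first to accomplish the second, and for that reason needs a convex parameter domain. Other methods, such as Hessian Eigenmaps [11], were designed to avoid this requirement. We ask how accurate any method can be, and how the answer depends on the dimension and on the shape of the domain.

### 1.1 Existing error bounds

Let $x_1,\dots,x_n$ be an $\varepsilon$-covering of a $k$-dimensional $C^2$ submanifold $\mathcal M\subset\mathbb R^d$. This means that the points lie on $\mathcal M$ and that every point of $\mathcal M$ is within $\varepsilon$ of one of them. Write $\mathsf d_{\mathcal M}$ for the intrinsic distance. For $\mathcal M$ compact, connected and without boundary, Arias-Castro and Chau [4] construct estimates with

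$$\max_{i\ne j}\frac{|\hat d_{ij}-\mathsf d_{\mathcal M}(x_i,x_j)|}{\min\{\hat d_{ij},\mathsf d_{\mathcal M}(x_i,x_j)\}}\le C\varepsilon^2. \tag{1.1}$$

When instead $\mathcal M=\phi(\mathcal U)$ and $x_i=\phi(u_i)$, with $\phi$ an isometry and $\mathcal U\subset\mathbb R^k$ convex, they construct an embedding with

$$\min_{Q\in\mathbb Q_k}\max_i\|\hat u_i-Q(u_i)\|\le C\varepsilon^2, \tag{1.2}$$

where $\mathbb Q_k$ is the group of rigid transformations. In both bounds $C$ is an unspecified function of $\mathcal M$. A corrugated cube shows that the exponent cannot be raised.

Aamari, Berenfeld and Levrard [1] obtain rates for distances on smoother submanifolds under random sampling, without sharp constants. Stability bounds for embedding from noisy distances appear in [5, 6, 15]. The last two also have lower bounds, in which an adversary perturbs the distances directly. In manifold learning the adversary is more constrained, since it must exhibit two exactly flat surfaces of bounded curvature through the same points.

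### 1.2 An exact constant

We fix the unit of length by requiring $\mathcal M$ to have reach at least 1. Theorem 3.1 shows that, for every $d>k$, the best possible right-hand side in (1.1) is

$$(1+o(1))\,\varepsilon^2/12\quad\text{if }k=1,\qquad\qquad (1+o(1))\,\varepsilon^2/2\quad\text{if }k\ge2.$$

### 1.3 Manifold learning on a general domain

Our main result concerns (1.2). The *strain* of a vector field $v$ on $\mathbb R^k$ is $e(v)=\frac12(Dv+Dv^\top)$. Let $\mathbb S_k$ be the space of infinitesimal rigid motions $u\mapsto b+Su$, with $S$ skew-symmetric. For a compact set $\mathcal U$ with closed $r$-neighborhood $\mathcal U^r$, define

$$[v]=\min_{\sigma\in\mathbb S_k}\max_{\mathcal U}\|v-\sigma\|,\qquad K_r(\mathcal U)=\sup\big\{[v]:\ v\in C^\infty(\mathbb R^k,\mathbb R^k),\ \|e(v)\|\le1\text{ on }\mathcal U^r\big\}.$$

Matrices carry the operator norm. The quantity $K_r$ is the dual form of Michell's least-weight truss problem [18].

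Under mild assumptions, stated in Section 5, we prove that the minimax embedding error $\mathcal R$ satisfies

$$c\,\varepsilon^2K_{C\varepsilon}(\mathcal U)\le\mathcal R\le C\varepsilon^2K_\varepsilon(\mathcal U). \tag{1.3}$$

The lower bound requires $d\ge d_0(k)$ for a polynomial $d_0$. It holds even if $\mathcal U$ is known, while the upper bound needs no such knowledge.

Thus **the rate $\varepsilon^2$ is attainable exactly when $K_0(\mathcal U)<\infty$**. For a Lipschitz domain, the best asymptotic constant in (1.2) is $K_0(\mathcal U)$ up to absolute factors. Here are some consequences.

| Domain | Order of the minimax error |
|---|---|
| Unit ball of $\mathbb R^k$, as $\varepsilon\to0$ | $\varepsilon^2\log(k+1)$ |
| Unit cube of $\mathbb R^k$, as $\varepsilon\to0$ | $\varepsilon^2k$ |
| Rectangle $[0,1]\times[0,\omega]$, with $C\varepsilon\le\omega\le1$ | $\varepsilon^2/\omega$ |
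| Rectangle with a triangle attached at a vertex | $\varepsilon^2\log(1/\varepsilon)$ |
| Rectangle with a horn of order $p>1$ | $\varepsilon^{1+1/p}$ |

The main step is a construction that turns any field of bounded strain into two flat surfaces sharing a sample. It uses Nash's theorem [19] and flat tori with curvature bounded independently of the dimension, as in Gromov [13]. The additional ingredient is a way of bending such a torus, without stretching it, so that all the sample points land on a single point.

### 1.4 Content

Section 2 collects tools. Section 3 treats distances. Section 4 evaluates $K_r$ for the domains above, and Section 5 proves (1.3). Section 6 lists what remains open.

## 2 Preliminaries

Balls $B(u,s)$ are closed. We write $\|D^2f\|$ for the supremum of $\|D^2f(\theta,\theta)\|$ over unit vectors $\theta$. A map $f$ *induces* the metric $Df^\top Df$, and it is *isometric* if that metric is $I$.

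### 2.1 Reach

In this subsection and in Section 3, submanifolds are compact, connected, $C^2$ and without boundary. We write $T_{\mathcal M}(x)$ for the affine tangent space and $P_{\mathcal M}$ for the metric projection.

**Lemma 2.1** (Th 4.8 and 4.18 in [12]; Th 1 in [7]). *The inverse of the reach of $\mathcal M$ equals*

$$\sup_{x\ne x'\in\mathcal M}\frac{2\operatorname{dist}(x',T_{\mathcal M}(x))}{\|x-x'\|^2}.$$

*If the reach is at least 1, then the following hold.*

1. *Where $0<\operatorname{dist}(x,\mathcal M)<1$, this distance is differentiable, with gradient the unit vector along $x-P_{\mathcal M}(x)$.*
2. *For $h<1$, $P_{\mathcal M}$ is $1/(1-h)$-Lipschitz on the $h$-neighborhood of $\mathcal M$.*
3. *$\mathsf d_{\mathcal M}(x,x')\le2\arcsin(\|x-x'\|/2)$ whenever $\|x-x'\|<2$.*

**Lemma 2.2.** *Let $\mathcal M_0$ be smooth with reach at least 1. Let $\mathcal M_\varepsilon$ be its images under smooth maps that converge in $C^1$ to the inclusion. If their second fundamental forms have norm at most $1+o(1)$, then their reach is at least $1-o(1)$.*

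*Proof.* The maps change both Euclidean and intrinsic distances by a factor $1+o(1)$. Take $x\ne x'$ on $\mathcal M_\varepsilon$ and pass to a subsequence along which both converge. If the limits differ, the ratio in Lemma 2.1 converges to the corresponding ratio for $\mathcal M_0$, which is at most 1. If they coincide, a geodesic of length $\ell=(1+o(1))\|x-x'\|$ joins the two points. Its acceleration is at most $1+o(1)$, so $\operatorname{dist}(x',T_{\mathcal M_\varepsilon}(x))\le(1+o(1))\ell^2/2$. ∎

### 2.2 Strain and rigid motions

If $\|e(v)\|\le1$ on the segment $[y,y']$, integrating along it gives

$$|q(y,y')|\le\|y-y'\|^2,\qquad\text{where } q(y,y'):=\langle v(y)-v(y'),y-y'\rangle. \tag{2.1}$$

The next lemma compares the seminorm $[v]$ with its nonlinear counterpart

$$[v]_*=\min_{Q\in\mathbb Q_k}\max_{u\in\mathcal U}\|u+v(u)-Q(u)\|.$$

**Lemma 2.3.** *Let $B(0,\iota)\subset\mathcal U$ and $a\le\iota/2$. Let $v$ be continuous and bounded by $a$ on $\mathcal U$, and $a$-Lipschitz on $B(0,\iota)$. If an affine map $b+Eu$ is within $\Delta$ of $v$ on $\mathcal U$, then $\|E\|\le a+\Delta/\iota$. Moreover,*

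$$[v]_*\le2[v]+2a^2,\qquad [v]\le2[v]_*+2a^2.$$

*Proof.* For the first claim, compare the values at $\pm\iota\theta$ for unit vectors $\theta$. If also $\Delta\le a$, the affine map is bounded by $2a$ on $\mathcal U$, so $\|Eu\|\le4a$ there. Hence

$$\tfrac12\|E\|\,\|Eu\|\le2a^2+\Delta.$$

Both $[v]$ and $[v]_*$ are at most $a$, so this applies to the minimizers in their definitions. In the first case $E$ is skew, and $\|\exp(E)u-u-Eu\|\le\frac12\|E\|\|Eu\|$. In the second case $I+E$ is orthogonal, so $E$ differs from its skew part by $-\frac12E^\top E$. The two inequalities follow. ∎

By a *Lipschitz domain* we mean the closure of a bounded connected open set with Lipschitz boundary. Korn's inequality in $L^{2k}$ (see [2]) and Morrey's embedding give the following.

**Lemma 2.4.** *On a Lipschitz domain $\mathcal U$, every smooth $v$ satisfies $\min_{\sigma\in\mathbb S_k}\|v-\sigma\|_{C^{1/2}(\mathcal U)}\le C(\mathcal U)\max_{\mathcal U}\|e(v)\|$.*

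The next result is the sharp form of a theorem of John [16].

**Lemma 2.5** (Kalton [17]). *For $0<t<1/2$, every $(1+t)$-bi-Lipschitz map from the unit ball of $\mathbb R^k$ into $\mathbb R^k$ is uniformly within $Ct\log(k+1)$ of a rigid transformation, where $C$ is absolute.*

### 2.3 Isometric immersions

We use two classical facts about the torus $\mathbb R^k/\mathbb Z^k$ [14, 19]. First, every smooth metric is induced by a smooth *free* map into $\mathbb R^{m_0}$, with $m_0=O(k^2)$. Free means that the first and second partial derivatives are linearly independent at each point. Second, given such a map, every smooth metric close enough in $C^3$ to the induced one is induced by a $C^2$ map within $C^2$-distance 1 of it.

The following consequence is essentially in [20, §13].

**Lemma 2.6.** *Let $g\succeq I/2$ be a smooth metric on $\mathbb R^k$ with $\|D^jg\|\le B_jr^{-j}$ for all $j\ge0$. Then $g$ is induced by a $C^2$ map $N:\mathbb R^k\to\mathbb R^m$ with $\|D^2N\|\le C/r$. Here $m=O(k^3)$ depends only on $k$, and $C$ only on $k$ and $(B_j)$.*

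*Proof.* By scaling, take $r=1$. On the torus, a family of metrics with a common positive lower bound and common bounds on all derivatives has compact closure in $C^\infty$. By the two facts above, its members are induced by maps with a common $C^2$ bound.

For $j=0,\dots,k$, consider the family of disjoint cubes $z+\frac j{k+1}(1,\dots,1)+(0,1)^k$, $z\in\mathbb Z^k$. Together the families cover $\mathbb R^k$. Choose smooth periodic functions $\chi_j$ with $\sum\chi_j^2=1$, where $\chi_j$ vanishes near the boundaries of the cubes of family $j$. Fix $\eta=\eta(k)>0$ so small that

$$g':=g-\eta^2\sum_j\nabla\chi_j\nabla\chi_j^\top\succeq I/4.$$

On each cube of family $j$, use a fixed cutoff to change $g'$ into $I$ near the boundary, away from the support of $\chi_j$. This gives a metric on the torus, and hence an inducing map with bounded $C^2$ norm. Compose it with the isometric map $y\mapsto(b\,e^{iy_l/b})_{l\le m_0}$, where $b=\eta/\sqrt{m_0}$.

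Call the result $N_j$. It has constant norm $\eta$, so $\chi_jN_j$ induces $\chi_j^2g'+\eta^2\nabla\chi_j\nabla\chi_j^\top$. Take $N=(\chi_0N_0,\dots,\chi_kN_k)$. ∎

## 3 Minimax metric estimation

Let $\mathcal D_\varepsilon$ be the infimum over estimators of the supremum of the left-hand side of (1.1). The supremum is over $k$-dimensional submanifolds of $\mathbb R^d$ with reach at least 1, and over their finite $\varepsilon$-coverings.

**Theorem 3.1.** *Let $d>k$. As $\varepsilon\to0$, $\mathcal D_\varepsilon/\varepsilon^2$ converges to $1/12$ if $k=1$ and to $1/2$ if $k\ge2$. Moreover, $\mathcal D_\varepsilon\le(1-\varepsilon^2)^{-1/2}-1$ for every $\varepsilon<1$.*

### 3.1 Metric estimation by interpolation

As in [4], we compare the surfaces that are consistent with the sample. The following bound is sharp to leading order. A bound of the same form for local convex hulls is due to Divol [10].

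**Lemma 3.2.** *If $\mathcal M$ and $\mathcal S$ have reach at least 1 and share an $\varepsilon$-covering, with $\varepsilon<1$, then their Hausdorff distance is at most $\varepsilon^2$.*

*Proof.* Let $x\in\mathcal M$ maximize the distance to $\mathcal S$, and suppose that this distance $h\le\varepsilon$ is positive. Put $y=P_{\mathcal S}(x)$ and $\nu=(x-y)/h$. Then $\nu$ is normal to $\mathcal S$ at $y$, and by maximality it is normal to $\mathcal M$ at $x$.

Take a sample point $p$ within $\varepsilon$ of $x$, and let $a=\langle x-p,\nu\rangle$. Lemma 2.1, applied on each surface, gives

$$a\le\tfrac12\varepsilon^2,\qquad h-a=\langle p-y,\nu\rangle\le\tfrac12\|p-y\|^2\le\tfrac12(\varepsilon^2-2ah+h^2).$$

Therefore $h(1-h/2)\le\varepsilon^2/2+a(1-h)\le\varepsilon^2(1-h/2)$, so $h\le\varepsilon^2$. Now exchange the two surfaces. ∎

Suppose that any two consistent surfaces satisfy $\mathsf d_{\mathcal S}\le\lambda\,\mathsf d_{\mathcal M}$ on the sample. Then the estimator

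$$\hat d_{ij}=\sqrt\lambda\,\inf_{\mathcal S\text{ consistent}}\mathsf d_{\mathcal S}(x_i,x_j)$$

has error at most $\sqrt\lambda-1$. Projecting a shortest path of $\mathcal M$ onto $\mathcal S$ shows that $\lambda=1/(1-\varepsilon^2)$ is valid.

For curves we can do better. Put $\bar\varepsilon=2\arcsin(\varepsilon/2)$. Lemma 2.1, applied at the midpoint, shows that an arc of $\mathcal M$ between consecutive sample points has length at most $2\bar\varepsilon$. Its chord $c$ is no longer than the arc, and its endpoints are at distance at most $2\arcsin(c/2)$ on $\mathcal S$. Summing over arcs shows that $\lambda=\arcsin(\bar\varepsilon)/\bar\varepsilon=1+\varepsilon^2/6+O(\varepsilon^4)$ is valid. This proves the upper bounds in Theorem 3.1.

### 3.2 Information bound

If two consistent surfaces give distances in ratio $\lambda\ge1$ to some pair, every estimator has error at least $\sqrt\lambda-1$ on one of them.

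Fix a small $\eta>0$, to be sent to 0 at the end. It suffices to produce surfaces with reach at least $1-o(1)$ that share a $(1+o(1))\varepsilon$-covering. Indeed, we can then replace $\varepsilon$ by $(1-\eta)\varepsilon$ and dilate by $1+\eta$.

Extend $(1-t^2)/2$ from $[-1,1]$ to $\mathbb R$ so that it changes sign under translation by 2, and convolve with a narrow even kernel. This gives a smooth even function $\psi$ that vanishes at the odd integers and satisfies

$$|\psi''|\le1,\qquad\psi(0)\ge\frac{1-\eta}2,\qquad\frac14\int_0^4\psi'^2\ge\frac{1-\eta}3.$$

Also fix a smooth $\chi:\mathbb R\to[0,1]$, supported in $(-\frac12,\frac12)$, with $\int\chi^2\ge1-\eta$.

#### 3.2.1 Case $k=1$

Here the construction of [4] suffices, with the profile $\psi$. Take a smooth closed plane curve of reach at least 1 that contains $[-1,1]\times\{0\}$. Form a second curve by replacing this segment with the graph of $\varepsilon^2\psi(s/\varepsilon)\chi(s)$.

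Lemma 2.2 applies, and the two curves share a $(1+o(1))\varepsilon$-covering that contains $(\pm\frac12,0)$. The distance between these two points is 1 on the first curve. On the second it is

$$1+\frac{\varepsilon^2}2\int\psi'(s/\varepsilon)^2\chi(s)^2\,ds+o(\varepsilon^2)\ \ge\ 1+(1-\eta)^2\frac{\varepsilon^2}6+o(\varepsilon^2).$$

This gives the constant $1/12$.

#### 3.2.2 Case $k\ge2$

We now let the path run along a corrugation of a curved surface. Take a smooth closed convex hypersurface of $\mathbb R^k\times\{0\}$ with a flat face. Dilate it until its reach is at least 3 and the face contains a ball of radius 3. The points of $\mathbb R^{k+1}$ at distance 1 from it form a smooth connected hypersurface $\mathcal M_0$ of reach at least 1. In suitable coordinates, $\mathcal M_0$ contains the cylinder

$$\{(\cos s,\sin s,z):\ |s|\le\pi,\ z\in\mathbb R^{k-1},\ \|z\|\le3\}.$$

Define $\mathcal M_\pm$ by changing the radius of the cylinder to $1\pm h$, where

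$$h(s,z)=\varepsilon^2\psi(z_1/\varepsilon)\chi(s)\xi(z).$$

Here $0\le\xi\le1$ is a smooth cutoff, equal to 1 for $\|z\|\le1$ and to 0 for $\|z\|\ge2$.

The second fundamental forms are $\operatorname{diag}(1,\mp\partial_{z_1}^2h,0,\dots,0)+O(\varepsilon)$, so Lemma 2.2 applies. The surfaces agree wherever $z_1/\varepsilon$ is an odd integer. They therefore share a finite $(1+o(1))\varepsilon$-covering, in which we include the two points with $s=\pm\frac12$ and $z=0$.

Put $\beta=\varepsilon^2\psi(0)\int\chi$. On $\mathcal M_-$, the arc $z=0$ joins these points and has length $1-\beta+O(\varepsilon^4)$.

On $\mathcal M_+$, parameterize a shortest path between them on $[0,1]$ at constant speed $\ell$. Since $\ell\le2$, the path stays in $\|z\|\le1$, and $s$ sweeps $[-\frac12,\frac12]$. Let $m\le1$ be the maximum of $|z_1|$ along the path. Since $\psi(t)\ge\psi(0)-t^2/2$, we have $h\ge\varepsilon^2\psi(0)\chi(s)-m^2/2$ on the path. By Cauchy–Schwarz,

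$$\ell^2\ge\Big(\int(1+h)|\dot s|\Big)^2+\Big(\int|\dot z_1|\Big)^2\ge\big(1+\beta-\tfrac12m^2\big)^2+4m^2\ge(1+\beta)^2.$$

The ratio of the two distances is thus at least $1+(1-\eta)^2\varepsilon^2-O(\varepsilon^4)$. This completes the proof of Theorem 3.1. ∎

## 4 Trusses

Apply to $\mathcal U$ a system of forces in equilibrium, with magnitudes summing to 1. A truss in $\mathcal U^r$ carrying this load is a symmetric matrix-valued measure whose divergence balances the forces. Its weight is its total mass in nuclear norm. By the duality of Michell's problem [8, 18], $K_r(\mathcal U)$ is the least weight needed for the worst load. We use this only as an interpretation.

The function $r\mapsto K_r$ is nonincreasing. It tends to $K_0\in(0,\infty]$ as $r\to0$, because the strain of a smooth field is continuous. Testing with $v(u)=u$, and noting that $q$ vanishes for fields in $\mathbb S_k$, gives

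$$K_r(\mathcal U)\ge\tfrac12\operatorname{diam}\mathcal U. \tag{4.1}$$

### 4.1 Convex domains

**Proposition 4.1.** *Let $\mathcal U\subset\mathbb R^k$ be a convex body with diameter $\zeta$, width $\omega$ and inradius $\iota$. For $0\le r\le\omega$,*

$$\frac{\zeta^2}{50\,\omega}\le K_r(\mathcal U)\le\frac{\zeta^2}\iota+C\zeta\log(k+1),$$

*with $C$ absolute. For the unit ball and $k\ge2$, we also have $K_0\ge\frac12\log\lfloor k/2\rfloor$.*

*Proof.* If $\|e(v)\|\le1$ on the unit ball, then $\mathrm{id}+tv$ is $(1+2t)$-bi-Lipschitz there for small $t$. Letting $t\to0$ in Lemmas 2.5 and 2.3 shows that $v$ is within $C\log(k+1)$ of $\mathbb S_k$ on that ball.

Now let $\|e(v)\|\le1$ on $\mathcal U$. By scaling, and after subtracting an element of $\mathbb S_k$, we may assume $\|v\|\le\beta:=C\iota\log(k+1)$ on an inscribed ball $B(0,\iota)$. For $u\in\mathcal U$ and a unit vector $\theta$, expand $q(u,-\iota\theta)-q(u,\iota\theta)$ and use (2.1) to get

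$$2\iota\,|\langle v(u),\theta\rangle|\le2\zeta^2+2\beta\zeta.$$

This is the upper bound.

The lower bound follows from (4.1) if $\zeta<2\omega$. Otherwise, place the origin at the midpoint of a longest chord $[-p,p]$. Choose orthonormal coordinates $(s,t,\dots)$ such that the $t$-axis realizes the width and $p$ lies in the $(s,t)$-plane. Then $|t|\le2\omega$ on $\mathcal U^r$, and $s(p)^2\ge3\zeta^2/16$. The field $v=(2st,-s^2,0,\dots,0)$ has $\|e(v)\|=2|t|\le4\omega$ on $\mathcal U^r$. Since affine maps have vanishing second differences,

$$4[v]\ge\|v(p)+v(-p)-2v(0)\|\ge3\zeta^2/8.$$

For the ball we use a product of John's logarithmic spirals. The logarithmic loss for almost isometries of balls was found by Matoušková [9]. Let $m=\lfloor k/2\rfloor$, and on $\mathbb C^m\subset\mathbb R^k$ set

$$v(z)_j=iz_j\log(|z_j|^2+\eta),$$

with a zero last component if $k$ is odd. The strain is block diagonal, with norm at most 1. Let $\eta\to0$. The uniform limit $v$ vanishes at the basis vectors $e_j$, and has norm $\log m$ at every $z\in\{\pm m^{-1/2}\}^m$.

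As $v$ is odd, it has a best approximation $S\in\mathbb S_k$ that is linear. Then $\|Se_j\|\le[v]$ for all $j$. Averaging $\|Sz\|^2$ over the signs gives some $z$ with $\|Sz\|\le[v]$. Hence $\log m\le2[v]$. ∎

Thus $K_0\asymp\log(k+1)$ for the unit ball and $K_0\asymp k$ for the unit cube, with absolute constants.

### 4.2 Horns

For $p\ge1$, attach a horn to a rectangle at one point:

$$\mathcal H_p=\big([-1,1]\times[-1,0]\big)\cup\{(s,t):\ 0\le s\le1,\ s^p\le t\le2s^p\}.$$

**Proposition 4.2.** *As $r\to0$, with constants depending on $p$,*

$$K_r(\mathcal H_p)\asymp J_r:=\int_{r^{1/p}}^1s^{-p}\,ds\asymp\begin{cases}\log(1/r),&p=1,\\ r^{1/p-1},&p>1.\end{cases}$$

*Proof.* Let $s_0=Cr^{1/p}$ with $C$ large. Points within $r$ of the horn and with $s\ge s_0$ satisfy $2r\le t\le3s^p$. Take a smooth function $b$ that vanishes for $s\le s_0$ and satisfies $0\le b''\le s^{-p}/3$ for $s>s_0$, with equality on the right for $s\ge2s_0$. Set

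$$v(s,t)=\xi(t)\,(-t\,b'(s),\ b(s)),$$

where $\xi$ is smooth, equal to 0 for $t\le r$ and to 1 for $t\ge2r$. On $\mathcal H_p^r$ the strain is either 0 or $\operatorname{diag}(-tb'',0)$, so its norm is at most 1. The field vanishes on the rectangle, so its best approximation in $\mathbb S_2$ is $O([v])$ on all of $\mathcal H_p$. Hence $[v]\gtrsim b(1)\asymp J_r$.

Conversely, let $\|e(v)\|\le1$ on $\mathcal H_p^r$. Every point of the horn can be reached from the rectangle by a chain of $O(J_r)$ discs in $\mathcal H_p^r$, in which consecutive discs share a disc of radius comparable to both. To build it, follow the curve $t=\frac32s^p$ with radii of order $\max\{s^p,r\}$. Then add $O(\log(1/r))$ discs with geometrically varying radii at each end.

By Proposition 4.1, $v$ is within $O(1)$ of an element of $\mathbb S_2$ on the rectangle. On each disc it is within a constant times the radius of such an element. Consecutive elements therefore differ by $O(1)$ on $\mathcal H_p$. Summing along the chain gives $[v]=O(J_r)$. ∎

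## 5 Minimax manifold learning

Fix $0<\alpha\le1$ and $L\ge1$, and let $r>0$.

**Assumption 5.1.** The set $\mathcal U\subset\mathbb R^k$ is compact, with diameter at least $1/L$. Any two of its points are joined in $\mathcal U$ by a path of length at most $L$. For every $u\in\mathcal U$ and $0<s\le r$, the set $\mathcal U\cap B(u,s)$ contains a ball of radius $\alpha s$.

Every Lipschitz domain satisfies this for some $\alpha,L$ and all small $r$. The rectangles $[0,1]\times[0,\omega]$ satisfy it uniformly over $r\le\omega\le1$. It also holds for $\mathcal H_p$: around a point $(s,t)$ of the horn, the required ball is found in the rectangle at scales above $4s^p$, and in the horn at smaller scales.

In [4], the isometry is defined on a neighborhood of the domain. We quantify that hypothesis.

**Assumption 5.2.** The map $\phi$ takes values in $\mathbb R^d$ and is $C^2$ near $\mathcal U^r$. On $\mathcal U^r$ it is isometric and $\|D^2\phi\|\le1$. For $u,u'\in\mathcal U$, it satisfies $\|\phi(u)-\phi(u')\|\ge\frac12\min\{\|u-u'\|,1\}$.

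We observe $x_i=\phi(u_i)$, where $u_1,\dots,u_n$ is an $\varepsilon$-covering of $\mathcal U$. The minimax error is

$$\mathcal R_{\varepsilon,r}(\mathcal U)=\inf_{\hat u}\ \sup_{\phi,\,(u_i)}\ \min_{Q\in\mathbb Q_k}\max_i\|\hat u_i-Q(u_i)\|,$$

where the method $\hat u$ may depend on $\mathcal U$, $\varepsilon$ and $r$. We assume throughout that

$$A\varepsilon\le r\le1/A,$$

for a sufficiently large $A=A(k,\alpha,L)$. The main case is $r=A\varepsilon$. Unless stated otherwise, constants $C$ and $O(\cdot)$ depend only on $(k,\alpha,L)$. They do not depend on $A$, which is chosen last. We place the origin so that $B(0,\iota)\subset\mathcal U$ with $\iota=\alpha r$.

### 5.1 Embedding from short chords

The method uses only $r$. Writing $c_{ij}=\|x_i-x_j\|$, it returns any points $\hat u_1,\dots,\hat u_n\in\mathbb R^k$ such that

$$c_{ij}^2\le\|\hat u_i-\hat u_j\|^2\le c_{ij}^2+c_{ij}^4\qquad\text{whenever }c_{ij}\le r. \tag{5.1}$$

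**Theorem 5.3.** *Under Assumptions 5.1 and 5.2, such points exist, and any choice has error at most $C\varepsilon^2K_\varepsilon(\mathcal U)$. If $\mathcal U$ is a fixed Lipschitz domain, the worst-case error is at most $(625+o(1))\,\varepsilon^2K_0(\mathcal U)$ as $\varepsilon\to0$.*

*Proof.* If $c=c_{ij}\le r$, then $\ell=\|u_i-u_j\|\le2r$, so the segment $[u_i,u_j]$ lies in $\mathcal U^r$. The unit tangent $\tau$ of its image is 1-Lipschitz, whence

$$0\le\ell^2-c^2=\tfrac12\iint_{[0,\ell]^2}\|\tau(s)-\tau(t)\|^2\,ds\,dt\le\ell^4/12.$$

In particular $\ell^2\le2c^2$, and the true points satisfy (5.1). Also, $\ell\le r$ implies $c\le\ell$. So every solution of (5.1) satisfies

$$\big|\|\hat u_i-\hat u_j\|^2-\|u_i-u_j\|^2\big|\le\|u_i-u_j\|^4\qquad\text{whenever }\|u_i-u_j\|\le r. \tag{5.2}$$

*Step 1: local alignment.* Let $h=6\sqrt k\,\varepsilon/\alpha$, so that $4h\le r$. For $y\in\mathcal U$, the set $\mathcal U\cap B(y,h/2)$ contains a ball $B(z,3\sqrt k\varepsilon)$. Pick sample points $p_0,\dots,p_k$ within $\varepsilon$ of $z$ and of the points $z+3\sqrt k\varepsilon e_l$. They lie in $B(y,h)$, and the matrix $P$ with columns $p_l-p_0$ has $\|P^{-1}\|\le1/\varepsilon$.

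Let hats denote the corresponding estimates. By polarization, (5.2) gives, for $u_i\in B(y,2h)$,

$$\hat P^\top\hat P=P^\top P+O(\varepsilon^4),\qquad\hat P^\top(\hat u_i-\hat p_0)=P^\top(u_i-p_0)+O(\varepsilon^4).$$

The first relation puts $\hat PP^{-1}$ within $O(\varepsilon^2)$ of an orthogonal matrix $R_y$. The second then gives

$$\hat u_i=Q_y(u_i)+O(\varepsilon^3),\qquad Q_y(u):=\hat p_0+R_y(u-p_0).$$

If $\|y-y'\|\le h$, this applies to both $Q_y$ and $Q_{y'}$ at $p_0,\dots,p_k$. Therefore $R_y-R_{y'}=O(\varepsilon^2)$, and $Q_y-Q_{y'}=O(\varepsilon^3)$ on $B(y,2h)$.

*Step 2: patching.* Let $Y$ be a maximal $\varepsilon$-separated subset of $\mathcal U$. Take smooth functions $\chi_y$, $y\in Y$, supported in $B(y,3\varepsilon)$, that sum to 1 near $\mathcal U^\varepsilon$ and satisfy $\|D^j\chi_y\|\le C\varepsilon^{-j}$ for $j\le2$. Their supports have bounded overlap. By Step 1, $f=\sum_y\chi_yQ_y$ satisfies $f(u_i)=\hat u_i+O(\varepsilon^3)$ and

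$$Df^\top Df=I+O(\varepsilon^2),\qquad\|D^2f\|\le C\varepsilon\qquad\text{on }\mathcal U^\varepsilon. \tag{5.3}$$

Move the output rigidly so that $f(0)=0$ and $Df(0)=I+O(\varepsilon^2)$, and put $v=f-\mathrm{id}$. Integrating along paths of length at most $L+1$ gives $\|v\|,\|Dv\|\le C\varepsilon$ on $\mathcal U^\varepsilon$. On that set,

$$2e(v)=Df^\top Df-I-Dv^\top Dv=O(\varepsilon^2). \tag{5.4}$$

Hence $[v]\le C\varepsilon^2K_\varepsilon$. Lemma 2.3 with $a=C\varepsilon$, together with (4.1), gives $[v]_*\le C\varepsilon^2K_\varepsilon$. This proves the first claim.

*Step 3: a limiting field.* Now let $\mathcal U$ be a Lipschitz domain, and allow $O(\cdot)$ to depend on it. By Lemma 2.4, $K_0<\infty$. Take any sequence of instances with $\varepsilon\to0$.

Realign each output by the rigid transformation attaining $[v]_*$. Its linear part is $I+O(\varepsilon)$ by Lemma 2.3, so (5.4) remains valid. The fields $v_\varepsilon=(f-\mathrm{id})/\varepsilon^2$ are now bounded on $\mathcal U$ and have bounded strain. By Lemma 2.4, a subsequence converges uniformly to a continuous field $v_0$.

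If $b+Su$ attains $[v_0]$, the rigid transformation $\varepsilon^2b+\exp(\varepsilon^2S)u$ shows that the error is at most $([v_0]+o(1))\varepsilon^2$. It remains to prove that $[v_0]\le625K_0$.

*Step 4: a dimension-free strain bound.* Suppose $B(y,2\varepsilon)\subset\mathcal U$. For each unit vector $\theta$, a sample point within $\varepsilon$ of $y+\varepsilon\theta$ has $\langle u_i-y,\theta\rangle\ge0$. So no hyperplane strictly separates $y$ from the sample points in $B(y,2\varepsilon)$, and $y$ is a convex combination $\sum\lambda_iu_i$ of them. Put $\hat y=\sum\lambda_i\hat u_i$ and $\tilde v(y)=(\hat y-y)/\varepsilon^2$. By (5.3), $\tilde v(y)=v_\varepsilon(y)+O(\varepsilon)$.

Take two such points with $\|y-y'\|=\varepsilon$, and let $\mu=\lambda-\lambda'$. Since $\sum\mu_i=0$,

$$\|y-y'\|^2=-\tfrac12\sum_{i,j}\mu_i\mu_j\|u_i-u_j\|^2,$$

and the same identity holds with hats. The points involved are within $5\varepsilon$ of each other, and $\sum|\mu_i|\le2$. So (5.2) gives

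$$\big|\|\hat y-\hat y'\|^2-\|y-y'\|^2\big|\le1250\,\varepsilon^4.$$

As $\tilde v(y)-\tilde v(y')=o(1)$ uniformly, expanding the square yields $|\langle\tilde v(y)-\tilde v(y'),y-y'\rangle|\le(625+o(1))\varepsilon^2$. Summing along a segment and passing to the limit, we obtain

$$|\langle v_0(y)-v_0(y'),y-y'\rangle|\le625\,\|y-y'\|^2 \tag{5.5}$$

for every segment $[y,y']$ in the interior of $\mathcal U$.

*Step 5: smoothing.* Extend $v_0$ continuously to $\mathbb R^k$. Since $\mathcal U$ is Lipschitz, there is a finite smooth partition of unity $(\chi_j)$ near $\mathcal U$, with vectors $n_j$ such that $(\mathcal U\cap\operatorname{supp}\chi_j)+tn_j$ lies in the interior for all small $t>0$.

Let $w_j$ be a sufficiently fine mollification of $v_0(\cdot+tn_j)$. By (5.5), $\|e(w_j)\|\le625$ on $\mathcal U\cap\operatorname{supp}\chi_j$. Also, $w_j\to v_0$ uniformly on $\mathcal U$ as $t\to0$. Because $\sum\nabla\chi_j=0$, the smooth field $\sum\chi_jw_j$ has strain at most $625+o(1)$ on $\mathcal U$. It converges uniformly to $v_0$, so $[v_0]\le625K_0$. ∎

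### 5.2 Information bound

**Theorem 5.4.** *There are an absolute constant $c_0>0$ and a dimension $d_0(k)=O(k^6)$ such that, under Assumption 5.1 and for $d\ge d_0(k)$,*

$$\mathcal R_{\varepsilon,r}(\mathcal U)\ge c_0\,\varepsilon^2K_{3r}(\mathcal U).$$

We will shrink the domain slightly in a prescribed way, and recover the lost length in additional coordinates. Those coordinates must vanish at the sample points, which is what the following lemma provides.

**Lemma 5.5.** *For every finite $s$-separated set $Z\subset\mathbb R^m$, there is a smooth isometric map $T:\mathbb R^m\to\mathbb R^{m'}$ with $T=0$ on $Z$ and $\|D^2T\|\le C_\star/s$. Here $m'=O(m^2)$ depends only on $m$, and $C_\star\ge1$ is absolute.*

*Proof.* By scaling, take $s=4$. There is a list of $J=O(m^2)$ sign vectors such that a uniformly chosen member $\xi$ has uniform, 4-wise independent coordinates [3]. In particular, $\mathbb E\langle\xi,x\rangle^2=\|x\|^2$ and $\mathbb E\langle\xi,x\rangle^4\le3\|x\|^4$. The map

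$$G(x)=J^{-1/2}\big(e^{i\langle\xi,x\rangle}\big)_\xi\in\mathbb C^J=\mathbb R^{2J}$$

is therefore isometric, takes values in the unit sphere, and has $\|D^2G\|\le\sqrt3$.

We first bound the inner products of its values. The identity

$$\cos(y/2)=(1-y^2/\pi^2)\int_{-1/2}^{1/2}\tfrac\pi2\cos(\pi t)\cos(yt)\,dt$$

shows that $|\cos(y/2)|\le|1-y^2/\pi^2|$. Hence $\cos y\le2(1-y^2/\pi^2)^2-1$ for all real $y$. When $\|x-z\|=\pi/\sqrt3$, this gives

$$\langle G(x),G(z)\rangle=\mathbb E\cos\langle\xi,x-z\rangle\le2\big(1-\tfrac23+\tfrac13\big)-1=\tfrac13. \tag{5.6}$$

Next, fix a smooth unit-speed plane curve $\gamma=(\gamma_1,\gamma_2)$ with $\gamma(t)=(t,0)$ for $t\le\frac25$ and $\gamma(1)=(0,0)$. It exists because the remaining length $\frac35$ exceeds the distance $\frac25$ back to the origin. For $z\in Z$, define

$$\Phi_z(y)=\big(y+(\gamma_1(t)-t)\,G(z),\ \gamma_2(t)\big)\in\mathbb R^{2J+1},\qquad t=\langle y,G(z)\rangle.$$

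This map bends the axis spanned by $G(z)$ along $\gamma$ and leaves the orthogonal directions alone, so it is isometric. It sends $G(z)$ to 0, and it equals $(y,0)$ when $t\le\frac25$.

The balls $B(z,\pi/\sqrt3)$, $z\in Z$, are disjoint. Set $T=\Phi_z\circ G$ on each of them, and $T=(G,0)$ elsewhere. By (5.6), the two definitions agree near the boundary spheres. Thus $T$ is smooth and isometric, vanishes on $Z$, and satisfies $\|D^2T\|\le\sqrt3+\max_{[-1,1]}\|\gamma''\|$. ∎

*Proof of Theorem 5.4.* Let $v$ be smooth with $\|e(v)\|\le1$ on $\mathcal U^{3r}$, and put $K=[v]$. By (4.1), it suffices to show that $\mathcal R_{\varepsilon,r}\ge c_0\varepsilon^2K$ whenever $K\ge1/(2L)$.

*Step 1: a regular field with positive strain.* Let $\bar v=v*\varphi_r$, where $\varphi_r$ is a fixed smooth even probability density rescaled to $B(0,r)$. For $u\in\mathcal U$ and a unit vector $\theta$, integrate $q$ against the product of the signed measures

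$$\mu=\varphi_r(y-u)\,dy-\delta_u,\qquad\nu=\delta_{u+r\theta}-\delta_u.$$

Both have total mass zero, and $\mu$ has first moment zero. So the integral equals $-r\langle\bar v(u)-v(u),\theta\rangle$. By (2.1), its absolute value is at most $16r^2$. Hence $[\bar v]\ge K-16r\ge K/2$.

Since $[\cdot]$ is a seminorm, one of the two fields $w(u)=2u\pm\bar v(u)$ has $[w]\ge K/2$. On $\mathcal U^{2r}$ it satisfies

$$I\preceq e(w)\preceq3I,\qquad\|D^je(w)\|\le C_jr^{-j}.$$

The identity $\partial_a\partial_bw_c=\partial_ae_{bc}+\partial_be_{ac}-\partial_ce_{ab}$, with $e=e(w)$, gives $\|D^jw\|\le C_jr^{1-j}$ for $j\ge2$. Subtract an element of $\mathbb S_k$ so that $w(0)=0$ and $Dw(0)$ is symmetric. Integration along paths then gives $\|w\|,\|Dw\|\le C/r$ on $\mathcal U^{2r}$.

*Step 2: the contraction.* Put

$$\delta=(\varepsilon/48C_\star)^2,\qquad F=\mathrm{id}-\delta w.$$

On $\mathcal U^{2r}$, both $F-\mathrm{id}$ and its derivative are bounded by $a:=C\delta/r$. For $A$ large, $a\le\alpha\varepsilon/4$. We have

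$$DF^\top DF=I-\delta g,\qquad g:=2e(w)-\delta\,Dw^\top Dw.$$

Since $\delta/r^2\le A^{-2}$, we get $\frac32I\preceq g\preceq6I$ and $\|D^jg\|\le C_jr^{-j}$ on $\mathcal U^{2r}$. Using a cutoff at scale $r$, keep $g$ unchanged near $\mathcal U^r$ and make it equal to $2I$ outside $\mathcal U^{2r}$. Bounds of the same form then hold on all of $\mathbb R^k$.

Lemma 2.6 provides a map $N_0$ inducing $g-I$. Then $N=(\mathrm{id},N_0)$ induces $g$, does not decrease distances, and has $\|D^2N\|\le C/r$.

*Step 3: two samples.* The centers of the balls of radius $\alpha\varepsilon/4$ contained in $\mathcal U$ form an $\varepsilon/4$-covering of $\mathcal U$. Let $u_1,\dots,u_n$ be a maximal $\varepsilon/4$-separated set of such centers. It is an $\varepsilon/2$-covering of $\mathcal U$. Since $a\le\alpha\varepsilon/4$, the points $u_i'=F(u_i)$ also lie in $\mathcal U$, and they form an $\varepsilon$-covering.

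*Step 4: two isometries.* Apply Lemma 5.5 to $Z=\{N(u_i)\}$ with $s=\varepsilon/4$, and define

$$\phi=\big(F,\ \sqrt\delta\;T\circ N\big),\qquad\phi'(u)=(u,0).$$

These maps use $O(k^6)$ coordinates, and $\phi(u_i)=\phi'(u_i')$ for every $i$. The map $\phi'$ clearly satisfies Assumption 5.2. As for $\phi$, on $\mathcal U^r$ it induces $(I-\delta g)+\delta g=I$, and

$$\|D^2\phi\|\le\frac{C\delta}r+\sqrt\delta\Big(\frac{24C_\star}\varepsilon+\frac Cr\Big)\le\frac12+\frac CA\le1.$$

For $u,u'\in\mathcal U$, the distance $\|F(u)-F(u')\|$ is at least $(1-a)\|u-u'\|$ if $\|u-u'\|\le r$, and at least $\|u-u'\|-2a$ otherwise. In both cases it is at least $\frac12\|u-u'\|$. So $\phi$ satisfies Assumption 5.2 as well.

*Step 5: separation.* The two instances produce the same data. By the triangle inequality,

$$2\mathcal R_{\varepsilon,r}\ge\min_{Q\in\mathbb Q_k}\max_i\|F(u_i)-Q(u_i)\|.$$

Fix $Q$ and put $\Delta=\max_{\mathcal U}\|F-Q\|$. Lemma 2.3, applied to $-\delta w$, gives $\Delta\ge\delta K/4-a^2$. It also gives $\|D(F-Q)\|\le2a+\Delta/\iota$ on $\mathcal U^r$. Since the $u_i$ form an $\varepsilon$-covering and $\varepsilon\le\iota/2$,

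$$\max_i\|F(u_i)-Q(u_i)\|\ge\frac\Delta2-2a\varepsilon\ge\frac{\delta K}8-3a\varepsilon.$$

Finally, $3a\varepsilon\le C\delta/A\le\delta K/16$ for $A$ large. Therefore $\mathcal R_{\varepsilon,r}\ge\delta K/32$. ∎

### 5.3 Minimax rates

Theorems 5.3 and 5.4 with $r=A\varepsilon$ give (1.3). Since $K_{3r}\to K_0$ as $r\to0$, they have the following consequence.

**Corollary 5.6.** *Let $\mathcal U$ satisfy Assumption 5.1 for all small $r$, let $d\ge d_0(k)$, and write $\mathcal R_\varepsilon=\mathcal R_{\varepsilon,A\varepsilon}(\mathcal U)$. Then $\mathcal R_\varepsilon=O(\varepsilon^2)$ if and only if $K_0(\mathcal U)<\infty$. If $\mathcal U$ is a Lipschitz domain, then*

$$c_0K_0(\mathcal U)\le\liminf_{\varepsilon\to0}\frac{\mathcal R_\varepsilon}{\varepsilon^2}\le\limsup_{\varepsilon\to0}\frac{\mathcal R_\varepsilon}{\varepsilon^2}\le625\,K_0(\mathcal U).$$

The first two rows of the table in Section 1.3 follow from this corollary and Proposition 4.1. The other three follow from (1.3) and Propositions 4.1 and 4.2. The rectangles show that no rate better than $\varepsilon$ holds uniformly over convex domains of bounded diameter. The domain $\mathcal H_1$ shows that a uniform interior cone condition does not guarantee the rate $\varepsilon^2$.

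## 6 Discussion

Theorem 3.1 holds in every positive codimension, but Theorem 5.4 needs $d\ge d_0(k)$. Flat submanifolds of low codimension are ruled, which restricts how they can be corrugated. We do not know whether $K_r$ still gives the minimax error there, or only an upper bound.

The two sides of (1.3) evaluate the same monotone function at radii that differ by a constant factor. They can differ in order at scales where a gap in the domain closes up and the truss weight drops abruptly.

Finally, our bounds are information-theoretic and concern the worst $\varepsilon$-covering, as in [4]. We make no claim about the cost of solving (5.1), or about optimality for random samples.
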